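# Tight Bounds on the Number of Independence Tests for Orienting a Rooted Linear Latent Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many independence tests are needed to orient a linear latent hierarchy once its Markov equivalence class and covariance matrix are known. Chen *et al.* [2023] showed that Generalized Independent Noise (GIN) tests can do this when only some noises are non-Gaussian, but their rules may search exponentially many conditioning sets. We determine how far this can be improved when tests are exact. Suppose that the model is faithful and has one root, that each latent variable has three children with no other parent, and that each covered edge between latent variables has an endpoint with non-Gaussian noise. Then, for every prior $\mu$ on the equivalence class, the true graph $G$ can be found with at most $8\log_2(1/\mu(G))+5$ tests, each between two linear combinations of measured variables. This matches the entropy lower bound up to constants. Standard GIN tests cannot reach this bound. On $m$ pairwise adjacent latent variables they need $\Theta(m^2)$ tests instead of $\Theta(m\log m)$, and a deterministic method with $r$ rounds needs at least $2^{(m-1)/r-1}$ of them.

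## 1 Introduction

In a latent hierarchy, some latent variables have only latent children. Such structures can be recovered from non-Gaussianity [Xie *et al.*, 2022; 2024] or from rank constraints [Huang *et al.*, 2022]. Chen *et al.* [2023] allow both triangles and partly Gaussian noise. They find the Markov equivalence class from covariances and then orient it with GIN tests [Xie *et al.*, 2020]. Their orientation step treats the edges one at a time, and inside an impure cluster it searches over subsets of common neighbours.

Other orientation methods are also costly. For fully observed data, PC-LiNGAM scores every member of the class [Hoyer *et al.*, 2008], a cost that Cai *et al.* [2024] reduce by using ancestral relations. DirectLiNGAM evaluates cubically many pairwise dependences [Shimizu *et al.*, 2011]. Later work on latent variables has produced more general tests [Dai *et al.*, 2022] and a description of equivalence for non-Gaussian noise [Dai *et al.*, 2026]. Exponential lower bounds are known for the conditional independence tests that verify or find an equivalence class [Zhang *et al.*, 2024; Franquesa Monés *et al.*, 2026]. We know of no tight bound for the tests that orient one.

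A test returns one bit, so choosing among $M$ graphs takes at least $\log_2 M$ tests. Restricted questions need not attain such a bound. Comparisons attain it, up to a constant factor, for the linear extensions of a partial order [Kahn and Saks, 1984]. For an arbitrary set of orders they require an additional term linear in the number of items [Fredman, 1976]. Dagan *et al.* [2017] study which families of questions attain the entropy bound for every prior. We show that independence tests do so, up to constants, for causal orientation.

Our contributions, all for exact tests and a known class and covariance matrix, are the following.

- For faithful hierarchies with one root, under conditions implied by those of Chen *et al.* [2023], we attain the entropy bound up to constants for every class and every prior. The algorithm is not told which noises are non-Gaussian. In particular, 13 tests verify a proposed orientation of any size.
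- We prove that standard GIN tests can need quadratically many queries, and exponentially many when the number of rounds is bounded.
- We show that without the condition on the noises, a class with $m$ members can need $m-1$ tests.

## 2 Problem Statement

### 2.1 Linear Latent Hierarchical Model and Linear Tests

A linear latent hierarchical model (LHM) has a directed acyclic graph (DAG) $G$ on $m$ latent variables and a vector $\mathbf X$ of measured variables. Measured variables have no children. Each variable $v$ is a linear function of its parents plus a noise $\varepsilon_v$. The noises are independent and centred, with finite positive variances.

We write $L_v$ for the latent variable at $v$, $Pa(v)$ for its parents, and $An(v)$ for its ancestors, including $v$. The residual of the linear regression of $L_v$ on a set $S$ of latent variables is $\mathrm{res}(v\mid S)$. Logarithms have base 2.

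**Definition 1** (Linear Test). *A linear test chooses vectors $a,b$ and learns whether $a^\top\mathbf X$ and $b^\top\mathbf X$ are independent.*

Let $\mathcal M$ be the set of DAGs that are Markov equivalent to $G$ and have the same edges into measured variables. Let $\Sigma$ be the covariance matrix of all variables, with the latent variables scaled arbitrarily. Every member of $\mathcal M$ fits $\Sigma$.

**Goal.** *Given $\mathcal M$, $\Sigma$ and a probability distribution $\mu$ on $\mathcal M$ with $\mu(G)>0$, find $G$ with as few linear tests as possible.*

Any background knowledge can be expressed by making $\mu$ uniform on the graphs that it allows.

### 2.2 Conditions on the Model

An edge $x\to y$ is *covered* if $Pa(y)=Pa(x)\cup\{x\}$. A *single-parent child* of $v$ is a variable, latent or measured, whose only parent is $v$.

**Condition 1** (Rooted Irreducibility). *Exactly one variable, the root, has no parent. Every latent variable has at least three single-parent children.*

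**Condition 2** (Cover Condition). *Every covered edge between latent variables has an endpoint with non-Gaussian noise.*

**Condition 3** (Faithfulness). *Draw each noise as an extra parent of its variable. If a variable is d-connected to another variable or to a noise, given a set $S$ of latent variables, then their partial covariance given $S$ is nonzero.*

For almost every $\Sigma$ that fits $\mathcal M$, Condition 3 holds for all members of $\mathcal M$, by the usual argument for linear models [Spirtes *et al.*, 2000]. The single root is an assumption that we add. The rest of Conditions 1 and 2 asks no more than the earlier work.

**Proposition 1.** *For a graph with one root, the irreducible condition of Chen et al. [2023], read as d-separation, implies Condition 1. Their distribution condition implies Condition 2. If Condition 2 fails, another member of $\mathcal M$ generates the same distribution.*

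We take $\Sigma$ as an input. It can be computed from measured covariances if each latent $v$ has three single-parent children such that no variable descends from all three. Follow single-parent children from them down to measured variables $X_t=\lambda_tL_v+E_t$, $t=1,2,3$. With $\mathrm{Var}(L_v)=1$, the three pairwise covariances give the $\lambda_t$ up to a common sign. Then $\mathrm{Cov}(L_v,W)=\mathrm{Cov}(X_t,W)/\lambda_t$ for any $W$ that does not descend from the $t$-th child. Apply this first to measured $W$ and then to latent $W$.

### 2.3 Known Results That We Use

A *class* is either $\mathcal M$ or the set of its members that agree with $G$ on all edges between a fixed set $B$ of latent variables and its complement.

**Fact 1** [Hauser and Bühlmann, 2012, Theorems 10 and 18, Proposition 16]. *A class partitions the variables into components, each of which induces a connected chordal graph and lies inside or outside $B$. Edges between components have fixed directions. All vertices of a component $C$ have the same set $Pa(C)$ of parents outside $C$, and none of these descends from $C$. The members of the class are exactly the graphs obtained by orienting each component without cycles or v-structures.*

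Each measured variable forms its own component. Inside a component, the parents of a vertex form a clique. Every connected subset of a component induces a subgraph with exactly one source, since a shortest path between two sources would contain a v-structure.

**Fact 2** [Chickering, 1995]. *One of two Markov equivalent DAGs can be turned into the other by successive reversals of covered edges, reversing only edges on which the two differ.*

**Fact 3** (Darmois–Skitovich; see [Kagan *et al.*, 1973]). *If two linear forms in independent noises are independent, every noise that occurs in both is Gaussian.*

The *support* of a linear form, or of a space of forms, is the set of noises that occur in it. Two spaces are *separated* if their supports are disjoint. They are *linked* if their supports share a non-Gaussian noise.

For spaces of forms in $\mathbf X$, one linear test distinguishes these two cases. Choose from each space a form whose support is that of the whole space, under every member of $\mathcal M$. This excludes only finitely many known proper subspaces. Then apply Fact 3.

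## 3 Algorithm for Orienting an LHM

The algorithm has two stages. Stage A locates the root well enough to tell which measured variables can stand in for each latent variable. Stage B finds the remaining directions. Conditions 1–3 are assumed throughout this section, and all proofs are in the Appendix.

> **Algorithm 1**
>
> **Input:** $\mathcal M$, $\Sigma$, $\mu$. **Output:** $G$.
>
> Keep the set of graphs consistent with the answers so far, and let $\nu$ be $\mu$ conditioned on that set.
>
> *Stage A*
> 1. If Proposition 2 determines the root, let $B$ consist of the root.
> 2. Otherwise repeat Proposition 3 until it returns a block $B$ that contains the root.
>
> *Stage B*
>
> 3. While some question is balanced under $\nu$, ask it.
> 4. Form the graph $G^*$ of Proposition 7 and ask whether $G=G^*$. If so, return $G^*$. Otherwise go to line 3.

### 3.1 Stage A: Locate the Root

In this stage, components are those of $\mathcal M$. Exactly one of them, $C_0$, has no parents. Every member of $\mathcal M$ has a unique root, which lies in $C_0$.

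**Definition 2** (Private Component and Branch). *A component $C$ is private to $v$ if $Pa(C)=\{v\}$. The branches of $v\in C_0$ are its private components and the connected parts of $C_0\setminus\{v\}$.*

**Proposition 2** (Count Branches). *Every latent variable outside $C_0$ has at least three private components. The root has at least three branches, and every other vertex of $C_0$ has at least four.*

The root is therefore known if $|C_0|=1$ or if some vertex has exactly three branches. Suppose that neither holds.

A *block* of $C_0$ is a maximal connected subgraph that has no cut vertex of its own. The *side branches* of a block $B$ are the branches of its vertices that do not meet $B$. They are disjoint, they cover $C_0\setminus B$, and each vertex of $B$ has at least three of them.

**Proposition 3** (Halve the Candidates). *For every $\nu$ there is a block $B$ with the following property. Two tests decide whether the root lies in $B$. If it does not, two more tests confine $G$ to a set of $\nu$-probability at most $1/2$.*

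Each of these tests combines many Triad constraints [Cai *et al.*, 2019] into one.

### 3.2 Stage B: Orient the Edges

The members of $\mathcal M$ with root in $B$ are those in which every edge between $B$ and its complement points out of $B$. They form a class, and components now refer to this class.

**Definition 3** (Questions). *Let $v$ be a vertex of a component $C$, and let $A$ be a nonempty set of its neighbours in $C$.*

- *An in-star question, allowed when $A$ is a clique, asks whether all of $A$ are parents of $v$.*
- *An out-star question asks whether all of $A$ are children of $v$.*

*Let $G^*$ be a member of the class and $T$ a set of latent variables.*

- *A cut question asks whether $G$ and $G^*$ agree on all edges between $T$ and its complement.*

We first answer these questions with forms in the latent variables. For $a\in C$ put $R_a=\mathrm{res}(a\mid Pa(C))$. For a clique $A\cup\{v\}$ put $W_{v,A}=\mathrm{res}(v\mid S)$, where $S$ consists of $Pa(C)$, $A$, and the common neighbours of $A\cup\{v\}$ in $C$.

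**Proposition 4** (Star Questions). *For an in-star question, take the spaces $\mathrm{span}\{R_a:a\in A\}$ and $\mathrm{span}\{W_{v,A}\}$. For an out-star question, take $\mathrm{span}\{R_v\}$ and $\mathrm{span}\{W_{a,\{v\}}:a\in A\}$. The two spaces are separated if the answer is yes, and linked if it is no.*

**Example 1.** Suppose that all latent variables are adjacent and form one component. Then $a\to v$ exactly when $L_a$ is independent of the residual of $L_v$ on all other latent variables. Zhao *et al.* [2022] use such residuals to find sinks. Here they provide a comparison, so the variables can be sorted.

Comparisons alone cannot verify an order with a constant number of tests. Cut questions can.

**Proposition 5** (Cut Questions). *Let $u_v=\mathrm{res}(v\mid Pa_{G^*}(v))$. Let $K$ be a union of latent components and $T\subseteq K$. The spaces $\mathrm{span}\{u_v:v\in T\}$ and $\mathrm{span}\{u_v:v\in K\setminus T\}$ are separated if $G$ and $G^*$ agree on all edges between $T$ and $K\setminus T$. Otherwise they are linked.*

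**Example 2.** Let $G^*$ be complete with order $1,\dots,m$, and let $T$ be the odd vertices. Every other order reverses some pair $(i,i+1)$. Hence $G=G^*$ exactly when a generic combination of the odd residuals is independent of a generic combination of the even ones.

In a hierarchy, the error of a stand-in for one latent variable contains the noises of lower latent variables, which may themselves be under test. The three single-parent children let us keep these roles apart.

**Proposition 6** (Pass to Measured Variables). *After Stage A, each question can be answered with at most three linear tests.*

Call a question *balanced* under $\nu$ if the probability of the answer yes lies in $[1/4,3/4]$.

**Proposition 7** (Find a Balanced Question). *Let $\nu$ be any distribution on a class. Either some question is balanced, or there are a member $G^*$ with $\nu(G^*)>3/4$ and a cut question whose answer is yes exactly when $G=G^*$.*

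The proof ends by two-colouring the covered edges, an idea used for interventions by Choo *et al.* [2022].

## 4 Theoretical Results

We first bound the cost of Algorithm 1 and show that it is optimal up to constants. We then give lower bounds for GIN tests and for models that violate Condition 2.

**Theorem 1** (Upper Bound). *Under Conditions 1–3, Algorithm 1 returns $G$ after at most*
$$8\log\frac1{\mu(G)}+5$$
*linear tests. If every latent variable has two measured single-parent children, then Condition 1 can be dropped, and $2.41\log(1/\mu(G))+1$ tests suffice.*

The second bound also holds when the variables $L_v$ are observed directly.

**Theorem 2** (Optimality for Every Prior). *Suppose that every graph in the support of $\mu$ satisfies Conditions 1 and 3. Consider algorithms that are correct on these graphs whenever Condition 2 holds, and charge each graph its worst case over the noises. The least expected number of linear tests lies between $H(\mu)$ and $8H(\mu)+5$, where $H$ is the entropy. For any set of $M$ such graphs, the least worst-case number lies between $\log M$ and $8\log M+5$.*

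**Corollary 1.** *Under Conditions 1–3, $8\log m!+5$ tests always suffice, and $8\log m+5$ suffice if the latent skeleton is a tree. Whether $G$ equals a given member of $\mathcal M$ can be decided with 13 tests.*

A *standard GIN test* chooses sets $\mathbf Y,\mathbf Z$ of measured variables. It learns whether $\omega^\top\mathbf Y$ is independent of $\mathbf Z$ for every $\omega$ with $\omega^\top\mathbb E[\mathbf Y\mathbf Z^\top]=0$. On the model below, the tests in Rules 6 and 7 of Chen *et al.* [2023] are of this kind, with $\omega$ unique up to scale.

**Theorem 3** (Lower Bounds for GIN Tests). *Let $m\ge3$ latent variables be pairwise adjacent. Give each of them at least three measured children, and let every measured variable have one parent. Let all noises be non-Gaussian. For almost every $\Sigma$, the following hold.*

1. *A randomized algorithm that finds every $G$ with probability at least $1/2$ needs at least $m(m-1)/e^2$ standard GIN tests in the worst case. Deterministically, $m(m-1)/2$ suffice.*
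2. *A deterministic algorithm that submits standard GIN tests in $r$ batches needs at least $2^{(m-1)/r-1}$ of them.*

This model has three pure children per latent variable and fully non-Gaussian noise, so it lies well within the setting of Chen *et al.* [2023]. With $r=1$, the theorem shows that no fixed list of subexponentially many GIN tests can replace their subset search. Adaptivity lowers the cost to $\Theta(m^2)$ and no further.

These bounds concern the one-bit GIN test. Testing the residual against a single coordinate of $\mathbf Z$, as in Example 1, is enough to escape them on this model.

**Theorem 4** (Cost of Dropping the Cover Condition). *There is a class with $m$ members, all satisfying Conditions 1 and 3, with the following property. If the set of non-Gaussian noises is unknown and unrestricted, a deterministic algorithm that reports exactly the identifiable directions needs at least $m-1$ linear tests in the worst case.*

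## 5 Conclusion

Under Conditions 1–3, linear independence tests orient a latent hierarchy as efficiently as arbitrary yes-or-no questions, up to constants and for every prior. Partial non-Gaussianity therefore costs only constants in the number of tests, while a restriction to standard GIN tests can cost a factor of order $m/\log m$.

We have counted exact tests only. We give no bound on the sample size or on the time needed to find a balanced question. It remains open whether Theorem 1 extends to all hierarchies with several roots.

## Appendix: Proofs

Parents, ancestors and paths refer to $G$ unless stated otherwise. "Earliest" refers to a fixed topological order of $G$. A directed path may have length zero.

### A.1 Three Lemmas

**Lemma 1.** *Let $x\to y$ be a covered edge between latent variables, and let $k$ be an endpoint with non-Gaussian noise. Suppose that a directed path from $x$ to a latent $w$ avoids $S$, and that $y\in An(S\cup\{w\})$. Then $\varepsilon_k$ occurs in $\mathrm{res}(w\mid S)$.*

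*Proof.* The given path d-connects $\varepsilon_x$ to $w$ given $S$. The same holds for $\varepsilon_y$ if some directed path from $y$ to $w$ avoids $S$. Otherwise $y\in An(S)$, and $y$ is not on the given path. Then $\varepsilon_y\to y\leftarrow x\rightsquigarrow w$ is open. By Condition 3, both noises occur in the residual. ∎

**Lemma 2.** *Let $v\to a$ be an edge inside a component $C$. Then $C$ contains a covered edge $x\to y$ with $y\in An(a)$, and a directed path from $x$ to $v$ on which only $v$ is adjacent to $a$.*

*Proof.* All vertices of $C$ have the same outside parents, so we work inside $C$. Let $x$ be the earliest vertex that has such a path to $v$; the vertex $v$ itself has one. Let $y$ be the earliest child of $x$ in $An(a)$.

A parent $z\ne x$ of $y$ is adjacent to $x$. It is not a child of $x$, by the choice of $y$. So $z\in Pa(x)$.

Conversely, let $z\in Pa(x)$. By the choice of $x$, the vertex $z$ is adjacent to $a$, and hence $z\to a$. Walk backwards along a directed path from $y$ to $a$. If $z$ is a parent of a vertex of this path, then it is adjacent to the preceding vertex, and acyclicity makes it a parent of that vertex too. So $z\in Pa(y)$. ∎

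A *descent from $v$* chooses a private component of $v$ and a vertex in it. While the chosen vertex is latent, it repeats this step from that vertex. It ends at a measured variable.

**Lemma 3.** *If a descent from $v$ ends at $X$, then $X=\lambda L_v+E$, where $\lambda=\mathrm{Cov}(X,L_v)/\mathrm{Var}(L_v)\neq0$ and $E$ is supported on the visited components.*

*Proof.* A variable in a component private to $w$ is a multiple of $L_w$ plus noises of that component. Apply this at each step. The visited noises are independent of $L_v$, which gives the formula for $\lambda$. Condition 3 gives $\lambda\neq0$. ∎

### A.2 Proof of Proposition 1

The irreducible condition gives each latent $v$ three groups of children. Given $v$, the groups are d-separated from one another and from the proper ancestors of $v$. Take a child $c$ in one group, and let $c'$ be the earliest vertex of $An(c)\setminus An(v)$. It is not the root, and its parents lie in $An(v)$. A parent $w\neq v$ would give an open path $w\to c'\rightsquigarrow c$. Hence $Pa(c')=\{v\}$. Two groups cannot yield the same $c'$, since it would d-connect them. This proves Condition 1.

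Suppose that $x\to y$ is covered and both noises are Gaussian, and put $S=Pa(x)$. The distribution condition then requires an ancestor $k\notin\{x,y\}$ whose noise is dependent on $(L_x,L_y)$ given $L_S$. But $(L_x,L_y)$ is a function of $L_S,\varepsilon_x,\varepsilon_y$, and $(\varepsilon_x,\varepsilon_y)$ is independent of $(L_S,\varepsilon_k)$. So the distribution condition fails.

Reversing this edge replaces $\varepsilon_x,\varepsilon_y$ by two uncorrelated combinations of them. These are independent Gaussians, so the reversed graph generates the same distribution. ∎

### A.3 Proof of Proposition 2

Let $c$ be a single-parent child of $v$. If $c$ lies outside the component of $v$, it is the unique source of a component private to $v$. If $c$ lies in the component of $v$, that component has no outside parents and so is $C_0$. Then $c$ is the unique source of a connected part of $C_0\setminus\{v\}$, and this part does not contain the root.

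Thus distinct single-parent children lie in distinct private components or branches, none of which contains the root. A vertex of $C_0$ other than the root has one further branch, which contains the root. ∎

### A.4 Proof of Proposition 3

**Choice of the block.** The *mass* of a branch is the $\nu$-probability that it contains the root. Start from any block. If a side branch $J$ at $v$ has mass above $1/2$, move to the block that joins $v$ to $J$. Each side branch of the new block is disjoint from $J$ or is a proper subset of $J$. The process therefore stops at a block $B$ whose side branches all have mass at most $1/2$.

**A measured variable for each side branch.** Let $J$ be a side branch at $v$.

- If $J$ is a private component, put $w=v$ and descend from $v$ through $J$.
- If $J\subseteq C_0$, let $w\in J$ be farthest from $v$ in $C_0$. Then $C_0\setminus\{w\}$ is connected, so $w$ has a private component by Proposition 2. Descend from $w$.

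Proposition 2 ensures that the descent can be completed. Let it end at $X$, and put $Y_J=X\,\mathrm{Var}(L_v)/\mathrm{Cov}(X,L_v)$. The denominator is nonzero by Condition 3. The *territory* of $J$ is $J$ together with the visited components. Territories are disjoint, because a private component determines its parent.

Suppose that $J$ does not contain the root. All edges between $v$ and $J$ then point away from $v$, since every directed path from the root into $J$ passes through $v$. By Lemma 3, $Y_J-L_v$ is supported on the territory of $J$. Moreover, no noise of this territory occurs in $Y_{J'}$ for another side branch $J'$.

**The test.** Take a collection of pairs $(J,J')$ of distinct side branches, where the two members of a pair are attached at the same vertex. Take also a side branch $J''$ that is in no pair. Compare the span of the differences $Y_J-Y_{J'}$ with the span of $Y_{J''}$. If no paired branch contains the root, the previous paragraph shows that these spaces are separated.

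Now suppose that the root $\rho$ lies in $J$, which is paired with $J'$ at $v$. Let $y$ be the second earliest vertex of $An(v)$. Then $\rho\to y$ is covered; let $k$ be its non-Gaussian endpoint. Since $\rho$ is the only source of $J$, it has a directed path to $w$ inside $J$. By Lemma 1, $\varepsilon_k$ occurs in $\mathrm{res}(w\mid\{v\})$.

By Lemma 3, $Y_J-Y_{J'}$ is a nonzero multiple of this residual plus noises outside $An(v)$. So it contains $\varepsilon_k$. The measured variable defining $Y_{J''}$ descends from $v$, and hence also contains $\varepsilon_k$. The spaces are linked.

One test therefore decides whether the root lies in a paired branch.

**The four tests.** Colour the side branches $0,1,2$, using all three colours at every vertex of $B$. First pair every branch of colour 0 with every branch of colour 1 at the same vertex. Then do the same for colours 1 and 2. In each test, $J''$ has the unused colour. The two answers show either that the root is in $B$ or that its branch has a particular colour $t$.

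In the second case, divide the branches of colour $t$ into at most three groups of mass at most $1/2$ each. This is done by merging the two lightest groups while four or more remain. To test a group, pair its members with branches of colour $t+1 \pmod 3$, which are known not to contain the root. Two tests identify the group. ∎

### A.5 Proof of Proposition 4

Consider an in-star question, and let $S$ be the set that defines $W_{v,A}$.

Suppose that $A\subseteq Pa(v)$. Let $\Delta$ consist of $v$ and its children in $S$. For each $c\in\Delta$, the set $\{c\}\cup(Pa(c)\cap C)$ is a clique containing $A\cup\{v\}$. Hence $Pa(c)\subseteq S\cup\{v\}$. Every vertex of $S$ is adjacent to $v$, so $S\cup\{v\}=Pa(v)\cup\Delta$. This gives the orthogonal decomposition
$$\mathrm{span}\,L_{S\cup\{v\}}=\mathrm{span}\,L_{Pa(v)}\ \oplus\ \mathrm{span}\{\varepsilon_c:c\in\Delta\}.$$
The form $W_{v,A}$ is uncorrelated with the first summand, so it is supported on $\Delta$. Each $R_a$ is supported on $An(a)$, which is disjoint from $\Delta$. The spaces are separated.

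Suppose instead that $v\to a$ for some $a\in A$. Take the covered edge $x\to y$ and the path given by Lemma 2. The set $S\cap C$ consists of $a$ and neighbours of $a$, so the path avoids $S$. Also $y\in An(a)$ and $a\in S$. The path extended by $v\to a$ avoids $Pa(C)$. By Lemma 1, the same non-Gaussian noise occurs in $W_{v,A}$ and in $R_a$.

For an out-star question, apply these two conclusions to each vertex $a\in A$ with the set $\{v\}$. ∎

### A.6 Proof of Proposition 5

The edges on which $G$ and $G^*$ differ lie inside components.

Suppose that none of them joins $T$ to $K\setminus T$. Transform $G^*$ into $G$ as in Fact 2. Reversing a covered edge $i\to j$ with common parents $P$ changes only the residuals at $i$ and $j$. It preserves their span, which is the orthogonal complement of $\mathrm{span}\,L_P$ in $\mathrm{span}\,L_{P\cup\{i,j\}}$. Hence neither of our two spaces changes during the transformation. At the end they are spanned by the noises of $T$ and of $K\setminus T$, so they are separated.

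Otherwise some edge across the cut is $j\to i$ in $G$ and $i\to j$ in $G^*$. Let $C$ be its component. Apply Lemma 2 to $j\to i$, obtaining a covered edge $x\to y$ with $y\in An(i)$ and a path $x\rightsquigarrow j$.

The set $Pa_{G^*}(j)\cap C$ is a clique containing $i$, so the path avoids $Pa_{G^*}(j)$. The set $Pa_{G^*}(i)$ consists of neighbours of $i$ other than $j$, so the extended path $x\rightsquigarrow j\to i$ avoids it. By Lemma 1, the same non-Gaussian noise occurs in $u_j$ and in $u_i$. ∎

### A.7 Proof of Proposition 6

We first show that every latent $v$ has three private components in the class of Stage B. As in A.3, a single-parent child of $v$ is the unique source of a private component, unless both it and $v$ lie in the root's component. That component is contained in $B$. This settles the case $v\notin B$ and the case $|B|=1$. If $B$ is a block and $v\in B$, the sources of three side branches at $v$ are single-parent children outside $B$.

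A component is private to at most one vertex. We can therefore colour all components by $\mathbb Z_3$ so that every latent variable has a private component of each colour. Descend from $v$ through components of colour $s$ only. By Lemma 3, a known multiple of a measured variable equals
$$L_v^{(s)}=L_v+(\text{noises of colour }s).$$

Let $\mathcal U,\mathcal V$ be spaces of latent forms supported on colour $t$. Substitute $L_v^{(t+1)}$ for each $L_v$ in $\mathcal U$, and $L_v^{(t+2)}$ for each $L_v$ in $\mathcal V$. The first substitution adds only noises of colour $t+1$, and the second adds only noises of colour $t+2$. The intersection of the supports is unchanged. So one linear test distinguishes separated from linked.

Each form $R_v$, $W_{v,A}$ or $u_v$ with $v\in C$ lies in $\mathrm{span}\,L_{C\cup Pa(C)}$ and is uncorrelated with $L_{Pa(C)}$. It is therefore supported on $C$. A star question thus takes one test.

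For a cut question, let $K_t$ be the latent variables of colour $t$. Apply Proposition 5 to $K_t$ and $T\cap K_t$, for each of the three colours. Since $G$ and $G^*$ differ only inside components, the answer is yes exactly when all three tests report independence. ∎

### A.8 Proof of Proposition 7

Suppose that no question is balanced, and draw $G$ from $\nu$.

**The majority graph.** The direction of one edge inside a component is a star question. So each edge has a direction of probability above $3/4$. Let $G^*$ have these directions. Any three of its edges occur together in some member of the class. Hence its components contain no v-structure and no directed triangle. In a chordal graph a shortest directed cycle is a triangle, so $G^*$ belongs to the class by Fact 1.

**Stars.** Fix $v\in C$, and add the vertices of $Pa_{G^*}(v)\cap C$ to a set $A$ one at a time. The probability that $A\subseteq Pa_G(v)$ starts at 1 and falls by less than $1/4$ at each step. It never lies in $[1/4,3/4]$, so it stays above $3/4$. The same argument applies to the children of $v$ in $G^*$. Thus $G$ and $G^*$ disagree on some edge at $v$ with probability less than $1/2$.

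**Cuts.** Adding $v$ to $T$ changes the answer to the cut question $(G^*,T)$ only if the two graphs disagree on an edge at $v$. The probability of yes therefore changes by less than $1/2$. It equals 1 for $T=\varnothing$ and cannot jump over $[1/4,3/4]$. So it exceeds $3/4$ for every $T$.

**Verification.** Each vertex of $G^*$ has at most one incoming covered edge, since the tails of two such edges would be parents of each other. Following a topological order of $G^*$, we can therefore choose $T$ so that every covered edge between latent variables crosses the cut. By Fact 2, every other member of the class reverses one of these edges. For this $T$, the answer is yes exactly when $G=G^*$. It follows that $\nu(G^*)>3/4$. ∎

### A.9 Proofs of Theorems 1 and 2 and Corollary 1

*Theorem 1.* All answers are correct, so $G$ is never discarded and the remaining $\mu$-mass is at least $\mu(G)$. Let $\alpha$ be that mass after Stage A. By Proposition 3, Stage A uses at most $4\log(1/\alpha)+2$ tests.

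By Proposition 7, every question of Stage B except the last multiplies the mass by at most $3/4$. The last question confirms $G$. By Proposition 6, Stage B uses at most
$$3\left(1+\frac{\log(\alpha/\mu(G))}{\log(4/3)}\right)\le 3+8\log\frac{\alpha}{\mu(G)}$$
tests. Adding the two counts proves the first bound.

The proofs of Propositions 4, 5 and 7 do not use Condition 1 and apply to $\mathcal M$ itself. If each latent variable has two measured single-parent children, skip Stage A. Substitute the rescaled first children in one space and the rescaled second children in the other. The added noises are disjoint, so each question takes one test. Finally, $1/\log(4/3)<2.41$. ∎

*Theorem 2.* The upper bounds follow from Theorem 1. For the lower bounds, give every candidate graph non-Gaussian noises and covariance $\Sigma$. The answer sequences of a correct deterministic algorithm form a binary prefix code for the candidates. Its mean length is at least $H(\mu)$, and its maximum length is at least $\log M$. For an always-correct randomized algorithm, condition on its random choices. ∎

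*Corollary 1.* Take $\mu$ uniform. We have $|\mathcal M|\le m!$, and a tree with one root is determined by that root. To verify $G^*$, choose a positive prior with $\mu(G^*)\ge1/2$. Then $G=G^*$ exactly when Algorithm 1 returns $G^*$ within 13 tests. ∎

### A.10 Proof of Theorem 3

The members of $\mathcal M$ are the $m!$ orders. For almost every $\Sigma$, Condition 3 holds for all of them, and every square submatrix of the latent covariance matrix is nonsingular. Since all noises are non-Gaussian, independence is equivalent to disjointness of supports.

**What one test reveals.** Let $\Omega=\{\omega:\omega^\top\mathbb E[\mathbf Y\mathbf Z^\top]=0\}$. This space does not depend on the order. If some $\omega\in\Omega$ is nonzero on $\mathbf Y\cap\mathbf Z$, a measurement noise is shared and the answer is always no.

Otherwise, let $P$ and $Q$ be the sets of parents of $\mathbf Z$ and of $\mathbf Y\setminus\mathbf Z$. The latent parts of the forms $\omega^\top\mathbf Y$ make up the subspace of $\mathrm{span}\,L_Q$ that is uncorrelated with $L_P$. The answer is yes exactly when this subspace is also uncorrelated with $L_{An(P)}$. Comparing dimensions, this means
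$$\max(|Q|-|P|,0)=\max(|Q|-|An(P)|,0).$$
If $|Q|\le|P|$, the answer is always yes. If $|Q|>|P|$, it is yes exactly when $P$ is an initial segment of the order.

Every informative test therefore asks whether a given nonempty proper set is an initial segment. Conversely, each such question can be asked, by using different children in $\mathbf Y$ and $\mathbf Z$.

**Part 1.** Suppose that at most $q$ tests are used. Fix the random choices so that the algorithm succeeds on at least half of the orders, and drop uninformative and repeated questions. An order has only $m-1$ nonempty proper initial segments, so at most $m-1$ answers are yes. Padding the answer sequences with no gives
$$\frac{m!}{2}\le\sum_{i\le m-1}\binom qi .$$
Since $m!/2>2^{m-2}$, we have $q\ge m-1$. The right side is then at most $(eq/(m-1))^{m-1}$. The left side is at least $(m/e)^{m-1}$, because $m!\ge m^m/e^{m-1}$. Hence $q\ge m(m-1)/e^2$.

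For the upper bound, extend the known initial segment by one vertex at a time, trying all but one of the remaining vertices.

**Part 2.** Suppose that each batch has at most $q$ tests, and put $d=\lfloor\log q\rfloor+1$. An adversary maintains a fixed beginning and a fixed end of the order, with a set of free vertices between them.

Given a batch, it picks a set $D$ of $d$ free vertices. Since $q<2^d$, some $F\subseteq D$ differs from $P\cap D$ for every queried set $P$. The adversary appends $F$ to the fixed beginning and prepends $D\setminus F$ to the fixed end, each in any order.

The answer for $P$ could depend on the order of the remaining free vertices only if $P$ contained the whole beginning and avoided the whole end. That would give $P\cap D=F$. So all answers in the batch are determined.

If $m-rd\ge2$, two vertices are still free after $r$ batches, and the algorithm fails. Therefore $rd\ge m-1$, which gives $q\ge2^{(m-1)/r-1}$. ∎

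### A.11 Proof of Theorem 4

Let the latent skeleton be a star with centre $c$ and $m-1$ leaves. Give every latent variable three measured single-parent children, and take $\Sigma$ generic. The class consists of the $m$ orientations with one root.

Let the true root be $c$, with Gaussian noise, and let $N$ be the set of leaves with non-Gaussian noise. For $\ell\notin N$, the edge $c\to\ell$ is covered and has two Gaussian noises. As in A.2, its direction is not identifiable.

For $\ell\in N$, the forms $L_\ell$ and $\mathrm{res}(c\mid\{\ell\})$ both contain $\varepsilon_\ell$, so they are linked. In any model of the class with $\ell\to c$, they are two distinct noises and hence separated. Substituting different measured children in the two forms turns this difference into a linear test, so the direction is identifiable.

The correct output therefore determines $N$. There are $2^{m-1}$ choices of $N$, so at least $m-1$ tests are needed. ∎
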